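# The Role of Prompt Isoperimetry in Last-Layer DPO: A Cubic Law for Model-Generated Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Data for Direct Preference Optimization (DPO) is often produced by sampling two responses per prompt from the reference model. A confident model gives most responses exponentially small probability. Guarantees that need a connected comparison graph for every prompt, or a bounded density ratio, therefore say little about such data. We study DPO with single-token responses and a trainable unembedding matrix, and show that the prompts can supply the missing connectivity. Suppose the prompt embeddings have a smooth log-density and satisfy a Poincaré inequality, both with constants of order one. Suppose also that the reference unembeddings have norm at most $B$, where $B\ge1$. Then, relative to token frequencies, the pooled comparison graph has spectral gap $\Omega(1/B)$ and the Fisher information is $\Omega(1/B^3)$. These bounds do not depend on the vocabulary size $n$ or the dimension $d$, and both exponents are optimal.

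If the prompts are also sub-Gaussian, $\tilde O(B(d+B^2)/q_{\min})$ sampled pairs make the unembeddings identifiable, where $q_{\min}$ is the smallest overall token frequency. For realizable preferences with bounded reward parameters and bounded typical reward gaps, projected gradient descent with per-token step sizes reaches frequency-weighted squared error $\tilde O(B^3nd/N)$ from $N$ binary labels in $\tilde O(B^3)$ iterations. No bound on the density ratio between target and reference is needed. Conversely, any balanced bottleneck in a smooth sub-Gaussian prompt distribution makes the Fisher information of some reference model correspondingly small, even if the embedding covariance is well conditioned.

## 1 Introduction

DPO [Rafailov et al., 2023] aligns a language model by fitting its log-probability ratios to pairwise preferences. The responses being compared are commonly generated by the model that is being tuned. The experimenter chooses the prompts, and the model chooses the comparison graph.

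**Convergence rates.** Vojnovic et al. [2020] relate gradient descent for the Bradley–Terry model to the spectrum of the comparison graph. Shi et al. [2025] and Nika et al. [2024] analyze DPO for tabular and log-linear policies. Our starting point is Chandran et al. [2025], who train the unembedding matrix over frozen prompt embeddings. Their rate multiplies the squared condition number of the embeddings by that of the comparison graph. It requires that every prompt have a connected graph on all responses, or that the prompts be linearly independent. They also show that the unembeddings are identifiable exactly when a query matrix $A_Q$ has rank $(n-1)d$.

With one pair per prompt, more than two tokens and more than $d$ prompts, neither requirement holds. Drawing more pairs per prompt helps little, since the algebraic connectivity at one prompt is at most of the order of the smallest token probability there.

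**Coverage.** Statistical analyses meet the same obstacle. They are stated through the covariance of the compared features [Zhu et al., 2023] or through density ratios [Song et al., 2024, Foster et al., 2025]. Kim et al. [2026] show that feature coverage can be exponential in the parameter radius and that offline learners must then pay for it. They note that it may be polynomial in other cases. This leads to our question:

*When does a confident model, comparing only its own samples, generate data on which DPO is well conditioned?*

### 1.1 Our Contributions

Two tokens are compared mainly on prompts near the boundary between the regions where each is likely. Isoperimetry forces these boundaries to carry mass. In this summary, the smoothness and Poincaré constants of the prompts are of order one, and $B\ge1$ bounds the norms of the reference unembeddings.

1. **A cubic law.** For every such reference model, the pooled comparison graph has gap $\Omega(1/B)$ and the Fisher information is $\Omega(1/B^3)$, relative to token frequencies (Lemma 3.1, Theorem 3.2). In this sense, *any number of tokens is no worse than two.*
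2. **Sufficiency of sampled data.** For sub-Gaussian prompts, $\tilde O(B(d+B^2)/q_{\min})$ pairs give $A_Q$ full rank. The Gram matrix then has frequency-normalized condition number $\tilde O(B^3)$ (Theorem 3.3).
3. **Convergence without a density-ratio bound.** Suppose also that preferences are realizable, with bounded reward parameters and typical gaps. Then projected gradient descent reaches statistical accuracy in $\tilde O(B^3)$ steps. With exact preference probabilities and $\tilde O(B^3d/q_{\min})$ pairs, it converges linearly to the ground truth (Theorem 4.1).
4. **Tightness.** The exponents $1$ and $3$ are optimal. The sample size in item 2 is optimal in the worst case, up to logarithms, when $d\ge\max(n,B^2)$. Isoperimetry cannot be replaced by conditioning of the embeddings (Theorems 5.1 and 5.2).

**Comparison with Related Work.** For *binary* logistic regression with Gaussian covariates, the $B^{-3}$ scale of the curvature is known [Ostrovskii and Bach, 2021, Chardon et al., 2024]. There is then a single boundary and no question of connectivity. The multiclass Fisher bound of Chen et al. [2026] has unspecified constants and treats the number of classes and the logit scale as fixed. To our knowledge, Theorem 3.2 is the first lower bound of this kind that is polynomial in $B$ and uniform in the number of classes.

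The pooled Laplacian also arises as a Hessian in entropic optimal transport. Delalande [2022] and Chizat et al. [2024] bound its gap on bounded convex domains. For log-concave sources, the latter obtain order $1/(B\cdot\text{diameter})$. Letrouit and Manole [2026] and Ruan [2026] prove related variance inequalities for uniformly log-concave sources. Lemma 3.1 belongs to this line of work. It needs neither a diameter nor log-concavity, and its proof uses the dual Bochner method as in Cordero-Erausquin et al. [2004].

The idea that diverse contexts can replace exploration is familiar from bandits [Bastani et al., 2021]. There, rewards are observed directly and no graph appears. Han et al. [2026] study which pairs to select for DPO, whereas we take the pairs as the model produces them.

## 2 Preliminaries

**Notation.** The rows of $U\in\mathbb R^{n\times d}$ are $U_i$, and $U_{ij}=U_i-U_j$. We assume $n\ge2$. We write $|\cdot|$ for the Euclidean norm, $\sigma$ for the sigmoid and $C$ for absolute constants. For sample size $N$, put
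$$\ell=2\log(100\,ndN).$$
The notation $\tilde O$ hides powers of $\ell$.

**Prompts.** Embeddings $x\in\mathbb R^d$ are drawn from $\mu=e^{-V}dx$, with $V$ smooth. We use three assumptions.

- **(A1) Smoothness.** $\|\nabla^2V\|_{\rm op}\le K$ everywhere, where $K\ge1$.
- **(A2) Poincaré inequality.** $\operatorname{Var}_\mu(g)\le P\,\mathbb E|\nabla g|^2$ for all smooth $g$.
- **(A3) Sub-Gaussian scale.** $\mathbb E\,e^{(v\cdot x)^2/4}\le2$ for all unit vectors $v$.

The standard Gaussian satisfies all three with $K=P=1$. For $N(0,\Sigma)$ with $\|\Sigma\|_{\rm op}=1$, we have $P=1$, and $K$ is the condition number of $\Sigma$.

**Parameters of the model.** Policies have the form $\pi_W(i\mid x)\propto\exp(W_i\cdot x+b_i)$. The biases $b_i$ are arbitrary and frozen; Chandran et al. take $b=0$. The reference has rows $w_i$ with $|w_i|\le B$. Write
$$p_i(x)=\pi_{\rm ref}(i\mid x),\qquad q_i=\mathbb E\,p_i(x),\qquad \omega_{ij}=\mathbb E\,p_i(x)p_j(x).$$
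Thus $q_i$ is the overall frequency of token $i$, and $q_{\min}=\min_iq_i$. The weights $\omega_{ij}$ define the *pooled comparison graph*. Adding the same vector to every row does not change a policy, so we measure errors by
$$\|U\|_q^2=\min_{c\in\mathbb R^d}\sum_iq_i|U_i-c|^2 .$$

**Direct Preference Optimization.** The data consists of $N$ independent triples $(x_k,I_k,J_k)$. Here $x_k\sim\mu$, and $I_k,J_k$ are drawn independently from $p(x_k)$. Ties count toward $N$ but carry no information. Set $\theta=\beta(W-W^{\rm ref})$ and
$$z_k(\theta)=(\theta_{I_k}-\theta_{J_k})\cdot x_k .$$
The query matrix $A_Q$ is the matrix of the map $\theta\mapsto(z_k(\theta))_k$. For labels $y_k\in[0,1]$, the DPO loss is
$$\mathcal L(\theta)=-\frac1N\sum_k\Big[y_k\log\sigma(z_k(\theta))+(1-y_k)\log\sigma(-z_k(\theta))\Big].$$
The Fisher information of the reference is the quadratic form
$$F(U)=\mathbb E_x\operatorname{Var}_{i\sim p(x)}(U_i\cdot x)=\tfrac12\,\mathbb E\,z_1(U)^2 .$$
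The Hessian of the expected DPO loss at $\theta=0$ is $F/2$.

## 3 Conditioning of Model-Generated Comparisons

Our bounds use two quantities:
$$\gamma=\frac1{1+2B\sqrt{P(1+KP)}},\qquad \Lambda=K+2B^2 .$$
If $V$ is convex, the factor $1+KP$ may be dropped. The proofs for this section are in Appendix B.

### 3.1 Spectral Gap and Curvature

**Lemma 3.1.** *Under (A1) and (A2), every $f\in\mathbb R^n$ satisfies*
$$\mathcal E(f):=\sum_{i<j}\omega_{ij}(f_i-f_j)^2\ \ge\ \gamma\operatorname{Var}_q(f).$$

Applying (A2) directly to $\sum_ip_i(x)f_i$ gives only order $B^{-2}$. The improvement comes from the log-partition function, which is convex and $B$-Lipschitz. Its Hessian can be of order $B^2$ at a point, but integration by parts shows that it contributes only order $B$ on average.

A graph gap alone does not control a matrix of parameters. The prompts on which $i$ meets $j$ may lie in a thin slab, and the slab changes from edge to edge. We show that these prompts have second moment at least $1/\Lambda$ in every direction.

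**Theorem 3.2 (Cubic law).** *Under (A1) and (A2), for every $n$, every $d$ and every reference model with $|w_i|\le B$,*
$$F(U)\ \ge\ \frac\gamma\Lambda\,\|U\|_q^2\qquad\text{for all }U\in\mathbb R^{n\times d}.$$
*For standard Gaussian prompts, the constant can be taken to be $1/\big((1+2B)(1+2B^2)\big)$.*

The form $F$ is also the Hessian of the population cross-entropy. The theorem therefore applies to multinomial logistic regression with any number of classes.

It also applies to clustered prompts, because $F$ is linear in $\mu$. Suppose $\mu=\sum_sa_s\mu_s$, where each $\mu_s$ satisfies (A1) and (A2) and induces frequencies $q^s$. Then $F(U)\ge(\gamma/\Lambda)\sum_sa_s\|U\|^2_{q^s}$, however far apart the clusters are. Each cluster acts as a weighted complete graph on the tokens it uses.

### 3.2 Sufficiency of a Finite Sample

The smallest curvature affects only a few directions on each edge. As a result, the sample size needed for identifiability can be well below $B^3d/q_{\min}$.

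**Theorem 3.3.** *Assume (A1)–(A3) and*
$$N\ \ge\ \frac{65\,(Kd+2B^2)\,\ell^2}{\gamma\,q_{\min}} .$$
*With probability at least $0.99$, all $U$ satisfy*
$$\frac{\gamma}{2\Lambda}\|U\|_q^2\ \le\ \frac1N\sum_kz_k(U)^2\ \le\ 80\,\ell\,\|U\|_q^2 .$$
*In particular, $\operatorname{rank}(A_Q)=(n-1)d$.*

This conclusion does not involve the labels. Wherever all $|z_k(\theta)|\le\rho_0$, the Hessian of $\mathcal L$ lies between $\sigma'(\rho_0)\gamma/(2\Lambda)$ and $20\ell$ times $\|\cdot\|_q^2$. These are strong convexity and smoothness bounds of the kind used by Chandran et al., now with at most one edge per prompt.

## 4 Convergence of the Unembeddings

We now assume realizability. The true reward is $r^*(x,i)=\theta^*_i\cdot x$, with
$$\theta^*\in\mathcal C_R=\{\theta:\text{all rows of }\theta\text{ lie in a common ball of radius }R\}.$$
Labels are either *exact*, meaning $y_k=\sigma(z_k(\theta^*))$, or *binary*, meaning independent Bernoulli variables with these means.

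The *typical reward gap* $\rho\ge0$ is any number such that
$$\Pr\big(|\theta^*_{ij}\cdot x|\le\rho\ \big|\ I=i,J=j\big)\ge\tfrac12\qquad\text{whenever }\omega_{ij}\ge\tfrac1{nN}.$$
It replaces the reward amplitude of Chandran et al. Under (A3), the choice $\rho=4R\sqrt{\log(4nN)}$ is always valid.

**The algorithm.** Let $N_i$ be the number of triples containing token $i$, and put
$$\lambda=\frac{d\ell^2}N,\qquad \nu_i=\frac{N_i}N+\lambda,\qquad \|U\|_\nu^2=\sum_i\nu_i|U_i|^2 .$$
Start at the reference, $\theta^0=0$. In each iteration, take a gradient step on $\mathcal L$ with step size $1/(4\ell\nu_i)$ for row $i$. Then project onto $\mathcal C_R$ in the norm $\|\cdot\|_\nu$.

The projection needs no pass over the data. It minimizes $\sum_i\nu_i(|\theta_i-c|-R)_+^2$ over $c\in\mathbb R^d$ and clips the rows to the ball around $c$.

**Theorem 4.1.** *Assume (A1)–(A3) and realizability with $\theta^*\in\mathcal C_R$. Put*
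$$\alpha=\frac{\gamma e^{-\rho}}{32\Lambda},\qquad \tau=\frac{C(1+R)\,\ell^{3/2}}\alpha .$$
*With probability at least $0.99$, the following hold.*

1. *For either kind of label, any $N$ and all $t\ge\tau\log N$,*
$$\|\theta^t-\theta^*\|_q^2\le C(1+R)^2\,\frac{nd\,\ell^2}{\alpha N}.$$
2. *For exact labels and $N\ge104\,d\ell^2/(\alpha q_{\min})$, all $t\ge0$ satisfy*
$$\|\theta^t-\theta^*\|_q^2\le6R^2e^{-t/\tau},\qquad \mathcal L(\theta^{t+1})-\min\mathcal L\le6\ell R^2e^{-t/\tau}.$$

Part 1 needs no lower bound on the token frequencies. Neither part depends on $\beta$, so the target $W^*=W^{\rm ref}+\theta^*/\beta$ may be arbitrarily far from the reference.

**Generalizability.** Let $\mathcal J(\pi)=\mathbb E_\pi r^*-\beta\,\mathbb E_x\mathrm{KL}(\pi\,\|\,\pi_{\rm ref})$ be the RLHF objective. Write $\pi_\theta$ for the policy with parameter $\theta$, and $\pi^*=\pi_{\theta^*}$.

**Corollary 4.2.** *Assume (A1)–(A3) and realizability. For all $\beta>0$, all $\theta$, all policies $\pi$ and all $U$,*
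$$\mathcal J(\pi^*)-\mathcal J(\pi_\theta)\le\sqrt{\frac{12}{q_{\min}}}\;\|\theta-\theta^*\|_q,\qquad \mathbb E_x\operatorname{Var}_{i\sim\pi(\cdot\mid x)}(U_i\cdot x)\le\frac{3\Lambda}{\gamma\,q_{\min}}F(U).$$

The second inequality bounds the feature coverage of Kim et al. [2026] polynomially, for all target policies at once. Density-ratio coverage can still be enormous. Take $x\sim N(0,1)$, reference rows $\pm B$ and $W^*=-W^{\rm ref}$. Then $q_{\min}=1/2$, while
$$\mathbb E\sum_i\frac{\pi^*(i\mid x)^2}{p_i(x)}\ \ge\ \tfrac14\mathbb E\,e^{2B|x|}\ \ge\ \tfrac14e^{2B^2}.$$

The proofs for this section are in Appendix C.

## 5 Tightness

**Theorem 5.1.** *Let $\mu=N(0,I_d)$, $b=0$ and $B\ge1$. The following reference models have uniform $q$.*

1. *Let $n\ge4$ be even, with half of the rows equal to $Be_1$ and half equal to $-Be_1$.*
   - *The best constants in Lemma 3.1 and Theorem 3.2 are at most $2/B$ and $1/B^3$.*
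   - *After any per-token rescaling, $F$ has condition number at least $B^3/2$ modulo shifts.*
   - *With binary labels, every estimator has $\|\hat\theta-\theta^*\|_q^2\ge\min\{R^2,B^3/(2N)\}$ with probability at least $1/4$, for some $\theta^*\in\mathcal C_R$ with $\rho\le2R$.*
2. *Let $n\le d$ and $w_i=Be_i$. If $\operatorname{rank}(A_Q)=(n-1)d$ with probability at least $1/2$, then $N\ge B(n-1)d/\sqrt{8\log n}$.*

The next result shows that every balanced bottleneck among the prompts is inherited by some reference model.

**Theorem 5.2.** *Assume (A1) and (A3). Suppose a smooth $g:\mathbb R^d\to[0,1]$ has $\operatorname{Var}_\mu(g)\ge1/8$ and $\mathbb E|\nabla g|^2\le\varepsilon\le1/300$. Then there are a finite vocabulary, a reference model with biases and with $B\le8K\sqrt{d\log(4d/\varepsilon)}$, and a matrix $U$ such that*
$$\|U\|_q\ge\tfrac14,\qquad F(U)\le C\varepsilon\log(1/\varepsilon).$$

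For example, let the first coordinate have law $\frac12N(-1,s^2)+\frac12N(1,s^2)$ for small $s$. Let the other coordinates be independent standard Gaussians. The covariance has condition number at most $2$, and we may take $K=s^{-4}$. A function that rises from $0$ to $1$ as the first coordinate crosses $[-\frac12,\frac12]$ has $\varepsilon=O(e^{-1/(8s^2)})$. The curvature is then exponentially small, although $B$ is polynomial in $d$ and $1/s$.

The proofs for this section are in Appendix D.

## 6 Conclusion

When the reference model generates the comparisons, the embeddings and the comparison graph are no longer separate design choices. Smooth prompts with a Poincaré inequality give every bounded reference model a well-connected pooled graph. Relative to token frequencies, the worst-case cost of the model's confidence is then cubic in its logit scale. A well-conditioned embedding covariance alone gives no such guarantee. For data collection, this suggests including prompts that lie between clusters.

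**Limitations and future work.** We treat single-token responses and frozen embeddings. We have not measured $K$ or $P$ for real models, and they may be large. Theorem 4.1 concerns projected descent with per-token step sizes, and it keeps a factor $e^\rho$. Its exponent of $B$ is optimal, but we do not claim that the product $B^3nd$ is jointly optimal. Extending the analysis to the nonconvex loss of multi-token responses is a natural next step.

## A Preliminaries for Proofs

### A.1 Notes on Notation

Let $\varphi(x)=\log\sum_ie^{w_i\cdot x+b_i}$. Then $\nabla\varphi=\sum_ip_iw_i$ and $\nabla^2\varphi=\operatorname{Cov}_{p(x)}(w)$. Hence
$$|\nabla\varphi|\le B,\qquad \nabla^2\varphi\succeq0,\qquad \operatorname{tr}\nabla^2\varphi\le B^2. \tag{1}$$
Let $\mu_{ij}=p_ip_j\mu/\omega_{ij}$ be the law of the prompt given $(I,J)=(i,j)$. Write $\mathbb E_{ij}$ for its expectation and $M_{ij}=\mathbb E_{ij}\,xx^\top$. Then
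$$\mathcal E(f)=\mathbb E\operatorname{Var}_{p(x)}(f),\qquad F(U)=\sum_{i<j}\omega_{ij}\,U_{ij}^\top M_{ij}U_{ij}. \tag{2}$$
We have $\ell\ge10$ and $e^{-\ell}=10^{-4}(ndN)^{-2}$. Under (A3), every unit vector $v$ satisfies
$$\Pr(|v\cdot x|>t)\le2e^{-t^2/4},\qquad \mathbb E(v\cdot x)^2\le3,\qquad \mathbb E(v\cdot x)^4\le32 .$$

### A.2 Known Results

**Matrix Chernoff** [Tropp, 2012, Theorem 1.1]. Let $X_k$ be independent positive semidefinite $D\times D$ matrices with $\|X_k\|_{\rm op}\le r$ and $\sum_k\mathbb EX_k\succeq mI$. Then $\sum_kX_k\succeq\frac m2I$ except with probability $De^{-m/(8r)}$.

**Projected gradient step** [Beck and Teboulle, 2009, Lemma 2.3]. Let $\mathcal L$ be convex and $1/\eta$-smooth in a Euclidean norm. Let $\theta^+$ be the gradient step of size $\eta$ from $\theta$, projected onto a closed convex set. Every $\theta^\circ$ in that set satisfies
$$\|\theta^+-\theta^\circ\|^2\le\|\theta-\theta^\circ\|^2-2\eta\big(\mathcal L(\theta^+)-\mathcal L(\theta^\circ)\big). \tag{3}$$

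**Diffusion identities** [Bakry et al., 2014]. Put $\mathcal Au=-\Delta u+\nabla V\cdot\nabla u$. For $u\in C_c^\infty$ and smooth $\psi$,
$$\mathbb E[\psi\,\mathcal Au]=\mathbb E[\nabla\psi\cdot\nabla u],\qquad \mathbb E(\mathcal Au)^2=\mathbb E\|\nabla^2u\|_F^2+\mathbb E[\nabla u^\top\nabla^2V\,\nabla u]. \tag{4}$$
A measure with a Poincaré inequality has finite moments of all orders. A measure whose potential has Hessian at least $aI$ has Poincaré constant at most $1/a$.

## B Conditioning

### B.1 Proof of Lemma 3.1

Let $g(x)=\sum_ip_i(x)f_i$. By the law of total variance,
$$\operatorname{Var}_q(f)=\mathcal E(f)+\operatorname{Var}_\mu(g).$$
It suffices to show that $\operatorname{Var}_\mu(g)\le\Gamma\,\mathcal E(f)$, where $\Gamma=2B\sqrt{P(1+KP)}$.

Fix $u\in C_c^\infty$ and put $h=\mathcal Au$, which has mean zero. Norms below are in $L^2(\mu)$. By (4) and (A2),
$$\|\nabla u\|^2=\operatorname{Cov}(u,h)\le\sqrt P\,\|\nabla u\|\,\|h\|.$$
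Together with the second identity in (4) and (A1), this gives
$$\|\nabla u\|\le\sqrt P\,\|h\|,\qquad \|\nabla^2u\|\le\sqrt{1+KP}\,\|h\|.$$
If $V$ is convex, the second bound improves to $\|\nabla^2u\|\le\|h\|$.

Apply the first identity in (4) with $\psi=\nabla\varphi\cdot\nabla u$. Using $|\nabla\varphi|\le B$, we obtain
$$\begin{aligned}\mathbb E[\nabla u^\top\nabla^2\varphi\,\nabla u]&=\mathbb E[h\,\nabla\varphi\cdot\nabla u]-\mathbb E[\nabla\varphi^\top\nabla^2u\,\nabla u]\\&\le B\|\nabla u\|\big(\|h\|+\|\nabla^2u\|\big)\le\Gamma\|h\|^2 .\end{aligned}$$
Since $\nabla g=\operatorname{Cov}_{p(x)}(f,w)$, the Cauchy–Schwarz inequality gives
$$\begin{aligned}\mathbb E[gh]&=\mathbb E\operatorname{Cov}_{p(x)}(f,\,w\cdot\nabla u)\\&\le\sqrt{\mathcal E(f)\;\mathbb E[\nabla u^\top\nabla^2\varphi\,\nabla u]}\le\sqrt{\Gamma\,\mathcal E(f)}\;\|h\|.\end{aligned} \tag{5}$$

The functions $\mathcal Au$ are dense among the mean-zero functions in $L^2(\mu)$. To see this, let $\psi\in L^2(\mu)$ be orthogonal to all of them. By elliptic regularity, $\psi$ is smooth and $\mathcal A\psi=0$. Take $\chi_m\in C_c^\infty$ equal to $1$ on the ball of radius $m$, with $|\nabla\chi_m|\le1/m$. Then
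$$\mathbb E|\nabla(\chi_m\psi)|^2=\mathbb E[\psi^2|\nabla\chi_m|^2]\to0,$$
so $\psi$ is constant.

Letting $h\to g-\mathbb Eg$ in (5) completes the proof. ∎

### B.2 Proof of Theorem 3.2

**Lemma B.1.** *Under (A1) and (A2), for all $i,j$:*

1. *$M_{ij}\succeq I/\Lambda$ and $\operatorname{tr}M_{ij}^{-1}\le Kd+2B^2$.*
2. *For every unit $v$, the density of $v\cdot x$ under $\mu_{ij}$ is at most $\sqrt{\Lambda/2\pi}$.*

*Proof.* The density of $\mu_{ij}$ is $e^{-\Phi}$, where $\Phi$ equals $V+2\varphi$ plus an affine function. By (A1) and (1),
$$\nabla^2\Phi\preceq\Lambda I,\qquad \operatorname{tr}\nabla^2\Phi\le Kd+2B^2 .$$

Part 1 is the Cramér–Rao argument. Since $\nabla\Phi$ grows at most linearly and all moments are finite, integration by parts gives
$$\mathbb E_{ij}[x\nabla\Phi^\top]=I,\qquad \mathbb E_{ij}[\nabla\Phi\nabla\Phi^\top]=\mathbb E_{ij}\nabla^2\Phi .$$
The second-moment matrix of $(x,\nabla\Phi)$ is positive semidefinite. Its Schur complement gives $M_{ij}^{-1}\preceq\mathbb E_{ij}\nabla^2\Phi$, which proves both claims.

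For part 2, let $m$ be the conditional density on a line parallel to $v$. For each $t$ there is an $a$ such that $m(t+s)\ge m(t)e^{as-\Lambda s^2/2}$ for all $s$. Integrating over $s$ gives $1\ge m(t)\sqrt{2\pi/\Lambda}$. Now average over the lines. ∎

Use (2) and Lemma B.1, and then apply Lemma 3.1 to each column of $U$:
$$F(U)\ge\frac1\Lambda\sum_{i<j}\omega_{ij}|U_{ij}|^2\ge\frac\gamma\Lambda\|U\|_q^2 .$$
For the standard Gaussian, use $K=P=1$ and the convexity of $V$. ∎

### B.3 Concentration

Put $M=2\sqrt\ell$, and let $\lambda$ and $\nu_i$ be as in Section 4.

**Lemma B.2.** *Under (A3), the following hold together with probability at least $0.999$.*

1. *$q_i/2\le\nu_i\le4q_i+2\lambda$ for all $i$.*
2. *$Z_v:=\sum_k(|v\cdot x_k|-M)_+^2\le30\,d\ell$ for all unit $v$.*
3. *$\frac1N\sum_kz_k(U)^2\le16\ell\,\|U\|_\nu^2$ for all $U$.*

*Proof.* The count $N_i$ is binomial, with success probability in $[q_i,2q_i]$. Hence $\mathbb Ee^{N_i}\le e^{4Nq_i}$ and $\mathbb Ee^{-N_i}\le e^{-Nq_i/2}$. Except with probability $2ne^{-\ell}$, all $i$ satisfy
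$$Nq_i/2-\ell\le N_i\le4Nq_i+\ell .$$
This gives part 1.

For $|t|\ge M$ we have $(|t|-M)^2\le t^2-M^2$. So for a fixed $v$,
$$\mathbb Ee^{Z_v/4}\le(1+2e^{-\ell})^N\le e .$$
Take an $N^{-1/2}$-net of the sphere with at most $(3\sqrt N)^d\le e^{d\ell}$ points. Except with probability $e^{-\ell}$, we have $Z_v\le12d\ell$ on the net.

Except with probability $2Nde^{-\ell}$, all coordinates of all $x_k$ are at most $M$ in absolute value. Then $v\mapsto\sqrt{Z_v}$ is $\sqrt{4Nd\ell}$-Lipschitz. Hence $Z_v\le(\sqrt{12}+2)^2d\ell\le30d\ell$ on the whole sphere, which is part 2.

Finally, write $k\ni i$ when triple $k$ contains token $i$. Part 2 gives
$$\sum_kz_k(U)^2\le2\sum_i\sum_{k\ni i}(U_i\cdot x_k)^2\le2\sum_i|U_i|^2(2M^2N_i+60d\ell)\le16\ell N\|U\|_\nu^2 .\qquad∎$$

### B.4 Proof of Theorem 3.3

The assumption on $N$ gives $\lambda\le q_{\min}/65$. By Lemma B.2, $\nu_i\le5q_i$. Shifting $U$ so that $\sum_iq_iU_i=0$ and using part 3 of that lemma proves the upper bound.

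For the lower bound, we control the leverage of a comparison by an electrical flow. Fix $i\ne j$. Let $h\in\mathbb R^n$ solve $Lh=e_i-e_j$, where $L$ is the Laplacian of $\omega$. Then $\mathcal E(h)=h_i-h_j$. By Cauchy–Schwarz and Lemma 3.1,
$$(h_i-h_j)^2\le\Big(\frac1{q_i}+\frac1{q_j}\Big)\operatorname{Var}_q(h)\le\frac{2\,\mathcal E(h)}{\gamma q_{\min}} .$$
Thus $\mathcal E(h)\le2/(\gamma q_{\min})$.

Every $U$ satisfies $U_{ij}=\sum_{r<s}\omega_{rs}(h_r-h_s)U_{rs}$. By Cauchy–Schwarz and (2),
$$(U_{ij}\cdot x)^2\le2F(U)\;x^\top S_{ij}x,\qquad S_{ij}=\frac12\sum_{r<s}\omega_{rs}(h_r-h_s)^2M_{rs}^{-1}. \tag{6}$$
Lemma B.1 gives
$$\operatorname{tr}S_{ij}\le T:=\frac{Kd+2B^2}{\gamma q_{\min}} .$$
Set $S_{ii}=0$.

Work in the subspace $\sum_iU_i=0$, which contains the row $a=(e_I-e_J)\otimes x$ of $A_Q$. On this subspace, $\Sigma=\mathbb E\,aa^\top$ represents $2F$ and is positive definite by Theorem 3.2. Put $\tilde a=\Sigma^{-1/2}a$ and $Y=|\tilde a|^2/(4T)$. By (6), $|\tilde a|^2\le x^\top S_{IJ}x$.

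Jensen's inequality in an eigenbasis of $S_{ij}$, together with (A3), gives $\mathbb E\exp(x^\top S_{ij}x/4T)\le2$. Summing over pairs gives $\mathbb Ee^Y\le2n^2$. Since $Y\mathbf 1_{Y>2\ell}\le e^{Y-\ell}$ and $N\ge T$,
$$\mathbb E\big[|\tilde a|^2\mathbf 1_{Y>2\ell}\big]\le8Tn^2e^{-\ell}\le0.01 .$$
The matrices $\tilde a_k\tilde a_k^\top\mathbf 1_{Y_k\le2\ell}$ therefore have mean at least $0.99I$ and norm at most $8T\ell$. Since $N\ge65T\ell^2$, matrix Chernoff shows that their sum is at least $0.495N\,I$, except with probability $nde^{-\ell}$.

On that event, $\frac1N\sum_kz_k(U)^2\ge0.99F(U)$. Theorem 3.2 completes the proof. ∎

## C Convergence

### C.1 Proof of Theorem 4.1

We prove quadratic growth of the loss up to a tolerance, in the manner of Agarwal et al. [2012]. Write $z_k^*=z_k(\theta^*)$ and
$$\hat H(U)=\frac1N\sum_k\sigma'(z_k^*)\,z_k(U)^2,\qquad H=\mathbb E\hat H .$$

**Step 1: population curvature.** Suppose a random variable $X$ has density at most $m$. On any event of probability at least $1/2$, the integral of $X^2$ is at least
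$$\int_{|t|\le1/(4m)}mt^2\,dt=\frac1{96m^2}.$$
For $m=\sqrt{\Lambda/2\pi}$, this exceeds $1/(16\Lambda)$. Also $\sigma'(z)\ge e^{-|z|}/4$. So whenever $\omega_{ij}\ge1/(nN)$, Lemma B.1 and the definition of $\rho$ give
$$\mathbb E_{ij}\big[\sigma'(\theta^*_{ij}\cdot x)(U_{ij}\cdot x)^2\big]\ge\frac{e^{-\rho}}{64\Lambda}|U_{ij}|^2 .$$
By Lemma 3.1, $\sum_{i,j}\omega_{ij}|U_{ij}|^2\ge2\gamma\|U\|_q^2$. The pairs with $\omega_{ij}<1/(nN)$ contribute at most $2\|U\|_F^2/N$ to this sum. Hence
$$H(U)\ge\alpha\|U\|_q^2-\lambda\|U\|_F^2 . \tag{7}$$

**Step 2: empirical curvature.** Obtain $\hat H'$ from $\hat H$ by deleting the terms with $\|x_k\|_\infty>M$, and put $H'=\mathbb E\hat H'$. We have $z_k(U)^2\le2\|U\|_F^2|x_k|^2$ and $\mathbb E|x|^4\le32d^2$. By Cauchy–Schwarz,
$$H(U)-H'(U)\le\tfrac12\big(32d^2\cdot2de^{-\ell}\big)^{1/2}\|U\|_F^2\le\lambda\|U\|_F^2 .$$

Each summand of $\hat H'$ has operator norm at most $2d\ell/N$. After conjugation by $(H'+16\lambda I)^{-1/2}$, its norm is at most $1/(8\ell)$. Split $16\lambda I$ into deterministic summands small enough to obey the same bound. Matrix Chernoff gives
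$$\hat H'+16\lambda I\succeq\tfrac12(H'+16\lambda I),$$
except with probability $nde^{-\ell}$. Together with (7), this yields
$$\hat H(U)\ge\frac\alpha2\|U\|_q^2-9\lambda\|U\|_F^2\qquad\text{for all }U. \tag{8}$$

**Step 3: label noise.** Let $\xi_k=y_k-\sigma(z_k^*)$. Project the vector $(\xi_k/\sqrt{\sigma'(z_k^*)})_k$ onto the subspace
$$\big\{\big(\sqrt{\sigma'(z_k^*)}\,z_k(U)\big)_k:\ U\in\mathbb R^{n\times d}\big\},$$
and let $\sqrt N\,\zeta$ be the length of the projection. Then
$$\frac1N\sum_k\xi_kz_k(U)\le\zeta\sqrt{\hat H(U)}\qquad\text{for all }U. \tag{9}$$
For exact labels, $\zeta=0$. For binary labels, given the triples, the normalized noises are independent with mean zero and variance one. Hence $\mathbb E\zeta^2\le nd/N$, and $\zeta^2\le200nd/N$ except with probability $1/200$.

This event, (8) and Lemma B.2 hold together with probability at least $0.99$. The rest of the proof is deterministic.

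**Step 4: growth on $\mathcal C_R$.** Let $s(z)=\log(1+e^z)$. We use the self-concordance bound $\sigma'(z+t)\ge\sigma'(z)e^{-|t|}$ [Bach, 2010]. Integrating it twice gives
$$s(z+\delta)-s(z)-\sigma(z)\delta\ \ge\ \sigma'(z)\big(e^{-|\delta|}+|\delta|-1\big)\ \ge\ \frac{\sigma'(z)\,\delta^2}{2+|\delta|}. \tag{10}$$

Fix $\theta\in\mathcal C_R$. Let $U$ be $\theta-\theta^*$, shifted so that $\sum_iq_iU_i=0$. Then $|U_i|\le4R$ for all $i$. Put
$$\delta_k=z_k(U),\qquad S=8RM,\qquad G=2+2S,\qquad o_k=\sum_{i\in\{I_k,J_k\}}\big(|U_i\cdot x_k|-M|U_i|\big)_+ .$$
Then $|\delta_k|\le S+o_k$. By Lemma B.2,
$$\frac1N\sum_ko_k^2\le\frac{60d\ell}N\|U\|_F^2\le6\lambda\|U\|_F^2 .$$
For each $k$, either $|\delta_k|\le2S$ or $|\delta_k|\le2o_k$. Since $\sigma'\le1/4$, in both cases
$$\frac{\sigma'(z_k^*)\delta_k^2}{2+|\delta_k|}\ge\frac{\sigma'(z_k^*)\delta_k^2-o_k^2}G .$$
Combine this with (8), (9), (10) and the inequality $\zeta\sqrt{\hat H}\le\hat H/(2G)+G\zeta^2/2$:
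$$\begin{aligned}\mathcal L(\theta)-\mathcal L(\theta^*)&\ge\frac{\hat H(U)-6\lambda\|U\|_F^2}G-\zeta\sqrt{\hat H(U)}\\&\ge\frac1G\sum_i\Big(\frac{\alpha q_i}4-12\lambda\Big)|U_i|^2-\frac{G\zeta^2}2 .\end{aligned}$$
Since $\nu_i\le4q_i+2\lambda$ and $\alpha\le1$,
$$\frac{\alpha q_i}4-12\lambda\ge\frac{\alpha\nu_i}{32}+\Big(\frac{\alpha q_i}8-13\lambda\Big).$$
Let $n_0$ count the tokens with $q_i<104\lambda/\alpha$. The bracket is at least $-13\lambda$ for these tokens and nonnegative for the others. Define $D(\theta)=\min_c\|\theta-\theta^*-\mathbf 1c^\top\|_\nu^2$. We have shown that
$$\mathcal L(\theta)-\mathcal L(\theta^*)\ge\frac\alpha{32G}\big(D(\theta)-\Delta\big),\qquad \Delta=\frac{32}\alpha\Big(208\lambda R^2n_0+\frac{G^2\zeta^2}2\Big). \tag{11}$$

**Step 5: contraction.** By Lemma B.2, $\mathcal L$ is $4\ell$-smooth in $\|\cdot\|_\nu$. The algorithm is projected gradient descent in this norm, with $\eta=1/(4\ell)$. The set $\mathcal C_R$ is closed, convex and invariant under shifts.

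Apply (3), taking $\theta^\circ$ to be the shift of $\theta^*$ nearest to $\theta^t$. Together with (11), this gives
$$\Big(1+\frac\alpha{64G\ell}\Big)\big(D(\theta^{t+1})-\Delta\big)\le D(\theta^t)-\Delta .$$
Also $D(0)\le R^2\sum_i\nu_i\le R^2(2+n\lambda)$. Since $G=2+32R\sqrt\ell$, we can choose the constant in $\tau$ so that $\tau\ge128G\ell/\alpha$. Using $q_i\le2\nu_i$, we get
$$\tfrac12\|\theta^t-\theta^*\|_q^2\le D(\theta^t)\le R^2(2+n\lambda)e^{-t/\tau}+\Delta . \tag{12}$$

For part 1, the bounds $n_0\le n$ and $\zeta^2\le200nd/N$ give $\Delta\le C(1+R)^2n\lambda/\alpha$. When $t\ge\tau\log N$, the first term on the right of (12) is at most $3R^2n\lambda$.

For part 2, we have $\zeta=0$, $n_0=0$ and $n\lambda\le1$. So $D(\theta^t)\le3R^2e^{-t/\tau}$. With exact labels, $\theta^*$ minimizes $\mathcal L$, and (3) gives $\mathcal L(\theta^{t+1})-\mathcal L(\theta^*)\le2\ell D(\theta^t)$. ∎

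### C.2 Proof of Corollary 4.2

Shift $U$ so that $\sum_iq_iU_i=0$. For any policy $\pi$,
$$\mathbb E_\pi(U_i\cdot x)^2\le\sum_i\mathbb E(U_i\cdot x)^2\le\frac{3\|U\|_q^2}{q_{\min}} . \tag{13}$$
Together with Theorem 3.2, this proves the second claim.

For the first claim, take $U$ to be the centered version of $\theta-\theta^*$. The policy $\pi_\theta$ maximizes the RLHF objective for the reward $\theta_i\cdot x$. Therefore
$$\mathcal J(\pi^*)-\mathcal J(\pi_\theta)\le\mathbb E_{\pi_\theta}[U_i\cdot x]-\mathbb E_{\pi^*}[U_i\cdot x].$$
Bound both terms by (13) and Cauchy–Schwarz. ∎

## D Tightness

In this appendix, $t=e_1\cdot x$.

### D.1 Proof of Theorem 5.1

In both models, $q$ is uniform by symmetry.

**Part 1: gap and curvature.** Let $f_i=\pm1$ be the sign of row $i$, and put $U^\circ_i=f_ie_1$. Then $\operatorname{Var}_q(f)=\|U^\circ\|_q^2=1$ and
$$\operatorname{Var}_{p(x)}(f)=4\sigma'(2Bt)\le4e^{-2B|t|}.$$
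Bounding the Gaussian density by $(2\pi)^{-1/2}$ gives
$$\mathcal E(f)\le\frac2B,\qquad F(U^\circ)\le\frac4{\sqrt{2\pi}}\int t^2e^{-2B|t|}dt\le\frac1{B^3}.$$

**Part 1: rescaling.** Take any weights $D_i>0$. Let $\lambda_+$ be the largest eigenvalue of $F$ relative to $\sum_iD_i|U_i|^2$. Consider the matrix whose only nonzero row is $e_1$, in position $i$. Since $p_i\le1/2$ and $\mathbb E[t^2p_i]=1/n$, it has
$$F=\mathbb E[t^2p_i(1-p_i)]\ge\frac1{2n}.$$
Thus $D_i\ge1/(2n\lambda_+)$ for all $i$. It follows that $\min_c\sum_iD_i|U^\circ_i-c|^2\ge1/(2\lambda_+)$. The smallest eigenvalue modulo shifts is therefore at most $2\lambda_+/B^3$.

**Part 1: estimation.** Let $\theta^\pm=\pm aU^\circ$, where $a^2=\min\{R^2,B^3/(2N)\}$. Both lie in $\mathcal C_R$. Pairs within a half have reward gap $0$. Pairs across the halves have gap $2a|t|$, and their conditional law reweights the Gaussian by a decreasing function of $|t|$. So $\rho=2R$ is valid.

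Bernoulli laws with logits $z$ and $z'$ have KL divergence at most $(z-z')^2/8$. The two laws of the data therefore have divergence at most $Na^2F(U^\circ)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Since $\|\theta^+-\theta^-\|_q=2a$, the events $\|\hat\theta-\theta^\pm\|_q<a$ are disjoint. Under its own law, one of them fails with probability at least $1/4$.

**Part 2.** Gaussian integration by parts gives $\mathbb E[(e_i\cdot x)p_i]=B\,\mathbb E[p_i(1-p_i)]$. Summing over $i$,
$$B\Pr(I\ne J)\le\mathbb E\max_{i\le n}(e_i\cdot x)\le\sqrt{2\log n}.$$
Full rank requires at least $(n-1)d$ triples with $I_k\ne J_k$. Markov's inequality gives the claim. ∎

### D.2 Proof of Theorem 5.2

We discretize the Gaussian channel used in the proximal sampler [Chen et al., 2022]. Given $x$, draw $y\sim N(x,I/(2K))$. The law of $x$ given $y$ has potential $V(x)+K|x-y|^2$, whose Hessian is at least $KI$. So the continuous function $f(y)=\mathbb E[g(x)\mid y]\in[0,1]$ satisfies
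$$\mathbb E\big(g(x)-f(y)\big)^2\le\varepsilon/K\le\varepsilon .$$

Let $Q=[-r,r]^d$ with $r=4\sqrt{\log(4d/\varepsilon)}$. A union bound over the coordinates of $x$ and $y-x$ gives $\Pr(y\notin Q)\le\varepsilon$. Take one token for each point $y_i$ of a regular grid in $Q$, and set
$$w_i=2Ky_i,\qquad b_i=-K|y_i|^2 .$$
Then $|w_i|\le2Kr\sqrt d$, as required, and $p_i(x)\propto e^{-K|x-y_i|^2}$.

As the mesh tends to zero, the law of $y_I$ given $x$ converges weakly to $N(x,I/(2K))$ conditioned on $Q$. This conditioning changes the law by $\Pr(y\notin Q\mid x)$ in total variation. Put $f_i=f(y_i)$. By bounded convergence, a fine enough grid satisfies
$$\mathbb E\big(g(x)-f_I\big)^2\le3\varepsilon .$$
Consequently,
$$\mathcal E(f)\le3\varepsilon,\qquad \sqrt{\operatorname{Var}_q(f)}\ge\sqrt{1/8}-\sqrt{3\varepsilon}\ge\tfrac14 .$$

Put $U_i=f_ie_1$, so that $\|U\|_q\ge1/4$. Let $t_0^2=8\log(1/\varepsilon)$. Since $t^2\mathbf 1_{|t|>t_0}\le8\varepsilon\,e^{t^2/4}$, assumption (A3) gives
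$$F(U)=\mathbb E\big[t^2\operatorname{Var}_{p(x)}(f)\big]\le t_0^2\,\mathcal E(f)+\tfrac14\mathbb E\big[t^2\mathbf 1_{|t|>t_0}\big]\le24\varepsilon\log(1/\varepsilon)+4\varepsilon .\qquad∎$$
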